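# Lower Bounds for Hash-Based and One-Round Clustering of DNA Storage Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieving data from DNA requires grouping $n$ noisy reads by the strand that produced them. Rashtchian et al. gave a distributed hashing algorithm that makes $n^{1+O(p)}$ comparisons on long reads with edit rate $p$. We bound how far this can be improved in their random model, for constant cluster size and constant $p\in(0,3/4]$. Let $\theta=(1-2p/3)^2$, and let the strands have length $m\ge C\log n$.

Over a binary alphabet, we show that the optimal work exponent of hash-based clustering is exactly $1+\frac{1-\theta}{1+\theta}$. This holds even for data-dependent hash functions of bounded description length. We also prove a communication bound that allows arbitrary messages. For $P\le n^{1/3}$ processors to output matching reads after one round, the optimal load is $P^{(1-\theta)/2+o(1)}$ times a processor's share of the input.

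Over the DNA alphabet, we determine $\frac{1-\theta}{1+\theta}$ and $\frac{1-\theta}{2}$ to be the optimal excess exponents up to a factor $\ln 3<1.1$. Both lower bounds rest on a small-set expansion theorem for the insertion–deletion–substitution channel.

## 1 Introduction

A DNA storage system keeps a file as an unordered pool of short strands. Sequencing returns several copies of each strand, corrupted by insertions, deletions, and substitutions. These reads must be clustered before they can be decoded, and there are too many to compare all pairs.

Rashtchian et al. [15] hash each read to a substring, compare the reads that collide, and use the same hash family to move reads between processors. For small noise rate $p$ and strand length $m\ge n^{\Omega(p)}$, their Theorem C.1 gives $O(n^{1+2p}m^{2+2p})$ comparisons. For shorter strands their bound is $n^2/m^{\Omega(1/p)}$, which is nearly quadratic when $m$ is polylogarithmic.

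For Hamming noise the limits of hashing are known [4, 10, 14]. The proofs use the independence of coordinates, which insertions and deletions destroy. This leaves two questions. (1) What is the best exponent that any hash family can achieve on these reads? (2) Can processors avoid the cost of hashing by exchanging coded summaries in place of reads?

**Our Contributions** Define
$$\theta=\Big(1-\frac{2p}{3}\Big)^2,\qquad \bar\rho=\frac{1-\theta}{1+\theta},\qquad \rho=\frac{1-\theta^\kappa}{1+\theta^\kappa},$$
where $\kappa=1$ for a binary alphabet and $\kappa=1/\ln 3$ for the DNA alphabet. Concavity of $\tanh t$ and of $1-e^{-t}$ gives $\rho\ge\kappa\bar\rho$ and $1-\theta^\kappa\ge\kappa(1-\theta)$. The following results hold for constant cluster size and constant $p\in(0,3/4]$.

**Expansion:** Two reads of one strand both fall in a set of probability $\mu$ with probability $O(\mu^{1+\rho})$, once reads of atypical length are excluded. The constant does not depend on $m$.

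**Work:** Hash-based clustering needs $\Omega(n^{1+\rho}/\log^\rho n)$ work. The hash functions may be arbitrary if they are independent of the data. They may also be fitted to the data if each has an $n^{1-\rho}$-bit description.

**Communication:** Let $m\ge C\log n$ and $C\le P\le n^{1/3}$. Any one-round protocol that outputs matching reads from a constant fraction of the clusters has load $\Omega\big(\frac{nm}{P}P^{(1-\theta^\kappa)/2}\big)$. A message may be any function of all the sender's reads.

**Tightness:** For $m\ge C_\varepsilon\log n$, a hash family based on block sums clusters exactly in time $O(n^{1+\bar\rho+\varepsilon})$. It also finds matching reads in one round with load $O\big(\frac{nm}{P}P^{(1-\theta)/2+\varepsilon}\big)$.

For DNA and small $p$, the exponent $2p$ of [15] can therefore be lowered to $0.667p$, and no hash-based algorithm lowers it to $0.606p$.

### 1.1 Outline

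Section 2 defines the models and Section 3 describes the hash family. Section 4 states the theorems, which are proved in Appendices A–D. Section 5 tabulates the exponents. Section 6 covers related work and Section 7 concludes.

## 2 Data Model and Problem Statement

Let $|\Sigma|\in\{2,4\}$. Constants $c,C>0$ may change between occurrences. They depend on fixed parameters such as $p$ and $s$, but never on $n$, $m$, or $P$.

**Data Model** We use the model of [15]. A *$p$-noisy copy* of a string treats each symbol independently. The symbol is kept with probability $1-p$. With probability $p/3$ each, it is deleted, replaced by a uniform symbol, or kept and followed by a new uniform symbol. A kept symbol is said to be *copied*.

The dataset has $k=n/s$ independent uniform centers in $\Sigma^m$. Each center yields a cluster of $s\ge2$ independent $p$-noisy copies, called reads. Conditioned on its length, a read is uniform. Throughout, $z$ is a center and $x,x'$ are two of its reads. The *mass* of a set $A$ is $\mu(A)=\Pr[x\in A]$, and
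$$Tf(z)=\mathbb E[f(x)\mid z].$$

**Definition 2.1** (Hash-based algorithm). A finite class $\mathcal H$ of functions $\Sigma^*\to\mathbb N\cup\{\bot\}$ is chosen, possibly at random, independently of the data. After seeing the data, the algorithm picks $h_1,\dots,h_R\in\mathcal H$. Two reads *collide* in round $i$ if $h_i$ gives them the same value other than $\bot$. Groups are merged only along collisions. The *work* is $nR+Y$, where $Y$ counts colliding pairs over all rounds. A cluster is *hit* if two of its reads collide.

Data-independent hash functions of any complexity are covered by letting $\mathcal H$ list the first $n^2$ functions drawn. The serial version of Algorithm 1 of [15] hashes only one random representative per group. In the absence of false merges, this changes the expected work by a factor $O(s^2)$.

**Definition 2.2** (One-round protocol). Each read starts at an independent uniformly random one of $P$ processors. Processor $a$ sends processor $v$ a message of $L_{av}$ bits, which is an arbitrary function of $a$'s multiset of reads and of shared randomness. The lengths $L_{av}$ do not depend on the data. The *load* is $L=\max_v\sum_aL_{av}$. Using its own reads and the messages it received, each processor then outputs at most $sn$ pairs of strings. A cluster is *hit* if two of its reads are output as a pair.

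**Problem Statement** The accuracy $\mathcal A_\gamma$ of [15] credits a cluster when some output group lies inside it and contains at least $\gamma s$ of its reads. Since $\gamma>1/2$, such a group has at least two reads. Accuracy $\alpha$ therefore requires hitting $\alpha k$ clusters. We ask for the least work, or the least load, that does so.

## 3 Hashing Reads by Block Sums

A single edit changes a substring, but it barely changes a long sum. Our hash reads such sums from a few windows and guesses where the windows lie.

### 3.1 Windows and Profiles

Fix a small $\eta\le\theta/6$ with $1/\eta$ an integer. Then fix a large integer $N$, and then a large multiple $b$ of $1/\eta$. All three are constants. Put
$$D=\lceil32\eta^{-2}\ln N\rceil,\qquad K=\lceil32\ln N\rceil,\qquad W=Db.$$

Give half of $\Sigma$ the sign $+1$ and half the sign $-1$. A *window* is an interval of $W$ positions starting at a multiple of $\eta b$. Its *profile* $u\in\mathbb R^D$ lists the sums of the signs in its $D$ blocks of length $b$, each divided by $\sqrt W$. Two profiles *agree* if
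$$\|u\|^2,\ \|u'\|^2\in[1-\eta,1+\eta]\qquad\text{and}\qquad\langle u,u'\rangle\ge\theta-5\eta.$$

For $t\ge1$, the *prefix* of a read is its first $4KtW$ symbols, or the whole read if it is shorter. A *placement* is an increasing sequence of $t$ disjoint windows within the first $4KtW$ positions. For large $N$, the number $Q$ of placements satisfies
$$2Q\le2(4eKD/\eta)^t\le N^{\eta t}.\tag{1}$$
Two reads are *$t$-linked* if each contains a placement and the two sequences of profiles agree term by term.

### 3.2 The Hash Family

For each $i\le t$, draw $N$ standard Gaussian vectors in $\mathbb R^D$, and discard those with squared norm above $(1+\eta)D$. A profile $u$ *passes* a vector $g$ if
$$\langle g,u\rangle\ge\tau:=\sqrt{2(1+\eta)\ln N}.$$
Also draw a pairwise independent map from prefixes to placements that gives each placement probability at least $1/(2Q)$. A random affine map over $\mathbb F_2$ to $\lceil\log_2Q\rceil$ bits, reduced modulo $Q$, suffices.

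To hash a read, take the placement assigned to its prefix. The $i$th letter of the hash is the index of the first surviving vector in list $i$ that the $i$th profile passes. The hash is $\bot$ if some window does not fit or passes no such vector. Call this family $\mathcal F_t$.

### 3.3 Algorithm Description

The number of rounds $R_t=N^{(\bar\rho+O(\eta))t}$ is specified in Appendix D.

**Algorithm 1** Clustering by block sums

1. Set $t=\lceil\log_Nn\rceil$ and start from singleton groups.
2. Repeat $R_t$ times:
   - Draw $h\sim\mathcal F_t$ and hash every read.
   - For each colliding pair that is $t$-linked, merge their groups.
3. Return the groups.

## 4 Theoretical Analysis

### 4.1 Small Sets Expand

**Theorem 4.1.** *Let $p\in(0,3/4]$ and $\delta\in(0,1)$. For every $m$ there is a set $\Lambda$ of* typical *lengths, with $\Pr[|x|\notin\Lambda]\le\delta$, such that the following holds. If $f,f':\Sigma^*\to[0,1]$ vanish on strings whose length is not in $\Lambda$, then*
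$$\mathbb E[f(x)f'(x')]\le C(p,\delta)\,\big(\mathbb Ef(x)\cdot\mathbb Ef'(x)\big)^{(1+\rho)/2}.$$

The channel does not act independently on coordinates. It does act independently on the *gaps* between the coordinates of a Fourier character. Appendix A bounds the operator for one gap and deduces that the weight at degree $j$ is damped by $\theta^j$, as it would be under pure substitution noise.

### 4.2 The Work of Hashing

**Theorem 4.2.** *Fix $p\in(0,3/4]$, $s\ge2$, and $\alpha>0$. Let $m$ be arbitrary and $\ln|\mathcal H|\le n^{1-\rho}$. With probability $1-o(1)$, every choice of $h_1,\dots,h_R\in\mathcal H$ that hits $\alpha k$ clusters satisfies*
$$R^{1-\rho}\,(Y+Rn\ln n)^\rho\ge c\,n^{2\rho}.$$
*In particular, the work is $\Omega(n^{1+\rho}/\log^\rho n)$. If each hash value is taken by at most $2n/P$ reads, where $P\le n/\ln n$, then $R=\Omega(P^\rho)$.*

The last statement bounds how many times reads must be hash-partitioned among $P$ processors before matching reads meet. The proof is in Appendix B.

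### 4.3 Communication with Arbitrary Messages

**Theorem 4.3.** *Fix $p\in(0,3/4]$, $s\ge2$, and $\alpha>0$. Let $m\ge(48/p)\ln n$ and $P_0\le P\le n^{1/3}$, where $P_0$ is a sufficiently large constant. Every one-round protocol that hits $\alpha k$ clusters in expectation has load*
$$L\ge c\cdot\frac{nm}{P}\cdot P^{(1-\theta^\kappa)/2}.$$

A coded message need not contain any particular read, and the receiver may decode it using correlated messages from other senders. Appendix C shows that a short message still reveals few reads, even to a receiver who knows all the other centers. Theorem 4.1 then limits how often two senders reveal reads of the same cluster.

### 4.4 Upper Bounds

We count real arithmetic at unit cost.

**Theorem 4.4.** *Fix $p\in(0,1]$, $s\ge2$, $\varepsilon>0$, and $\alpha<1$. For either alphabet there is a constant $C$ such that the following hold when $m\ge C\ln n$.*

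1. *For suitable $\eta,N,b$, Algorithm 1 returns the true clustering with probability $1-o(1)$. Its expected work and running time are $O(n^{1+\bar\rho+\varepsilon})$.*
2. *For $C\le P\le n^{1/3}$, there is a one-round protocol of load $O\big(\frac{nm}{P}P^{(1-\theta)/2+\varepsilon}\big)$ that outputs at least an $\alpha$ fraction of all same-cluster pairs in expectation. With probability $1-o(1)$ it outputs no other pair.*

The proof is in Appendix D. For binary strings, the two parts match the exponents of Theorems 4.2 and 4.3.

## 5 Numerical Comparison

Table 1 compares the exponents, with work written as $n^{1+e}$. These are asymptotic statements. Our constants are large, and we claim no speedup on reads of length 150.

*Table 1: Values of $e$. The last column evaluates the bound of [15], which is proved for long reads and sufficiently small $p$.*

| $p$ | DNA lower bound $\rho$ | Upper bound $\bar\rho$ (optimal for binary) | $2p$ |
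|---|---|---|---|
| 0.01 | 0.0061 | 0.0067 | 0.02 |
| 0.04 | 0.0246 | 0.0270 | 0.08 |
| 0.10 | 0.0627 | 0.0689 | 0.20 |

## 6 Related Work

Motwani, Naor, and Panigrahy [14] introduced the use of hypercontractivity in hashing lower bounds. Dubiner [10] and Ahle and Knudsen [1] obtain sharp exponents for data with independent coordinates. Andoni and Razenshteyn [4] treat data-dependent hashing of bounded description length in Hamming space, and Definition 2.1 follows their approach.

One can apply the product-space results to reads by revealing where the insertions and deletions occurred. This makes insertions harmless and raises the correlation between reads to $1-p+O(p^2)$. It therefore gives an exponent of at most $p/2+O(p^2)$, below our lower bounds for both alphabets when $p$ is small.

Beame, Koutris, and Suciu [5] prove one-round lower bounds with arbitrary messages for exact joins. Beame and Rashtchian [6] prove one-round bounds for Hamming similarity joins by local algorithms that replicate their inputs. They ask for bounds on the number of bits, and they name edit distance as a further target. Theorem 4.3 is a bound of that kind for random reads. It uses strong data processing [2], a tool applied to distributed estimation by Braverman et al. [7].

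Marçais et al. [12] and McCauley [13] give hash families for edit distance. McCauley's guarantee is worst-case, with query time $\tilde O(m3^rn^{1/c})$ for radius $r$ and approximation $c$. Here $r$ would be of order $pm$. Our construction combines the Gaussian cap hashing of [3] with block sums, which Holden, Pemantle, and Peres [11] use to align traces.

In recent work on read clustering, Sharma et al. [16] build a much faster system on the framework of [15]. Chachamovitz and Weinberger [8] study the error probability of statistically optimal clustering. We know of no earlier closed form for the optimal hashing exponent under insertions and deletions.

## 7 Conclusion

For constant cluster size and $0<p\le3/4$, neither hash-based work nor one-round communication can be nearly linear in the model of [15], the latter when the number of processors is polynomial in $n$. Under the length assumptions above, we found both exponents exactly for binary strings.

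Three gaps remain. For DNA, the upper and lower exponents differ by a factor of up to $\ln3$. Our one-round protocol finds pairs, so it produces whole clusters only when $s=2$. Finally, the lower bounds do not cover multi-round protocols with arbitrary messages, or algebraic algorithms such as Valiant's [17].

## A Small Sets Expand Under Edit Noise

Identify $\Sigma$ with $\mathbb Z_2$ or $\mathbb Z_2^2$. The *degree* of a character of $\Sigma^\ell$ is the number of positions where it is nontrivial. Let $f^{=j}$ be the degree-$j$ part of $f$. Norms refer to the uniform measure, and $\operatorname{Ent}(g)=\mathbb E[g\ln g]-\mathbb Eg\ln\mathbb Eg$.

We use two published facts [9, Theorems A.1 and 3.5].

- On a finite probability space with smallest atom $\pi_*$, we have $\operatorname{Var}(f)\ge\lambda_0\operatorname{Ent}(f^2)$, where $\lambda_0=(1-2\pi_*)/\ln(1/\pi_*-1)$. The value is $1/2$ when $\pi_*=1/2$.
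- The semigroup that resamples at rate 1 is then, at time $t$, a contraction from $L^2$ to $L^{1+e^{4\lambda_0t}}$.

For the uniform measure on $\Sigma$ we have $\lambda_0=\kappa/2$. Taking $e^{-2t}=\theta$, tensorizing, and passing to the adjoint gives, for $f:\Sigma^\ell\to[0,1]$,
$$\sum_j\theta^j\|f^{=j}\|_2^2\le\|f\|_{1+\theta^\kappa}^2\le(\mathbb Ef)^{1+\rho}.\tag{2}$$

### A.1 The Operator on One Gap

Let $d=p/3$ and $a=d/(1-d)\le1/3$. We run the channel in two stages. Stage 1 deletes each symbol with probability $d$. Stage 2 keeps each survivor, replaces it, or keeps it and inserts, with probabilities $1-2a$, $a$, and $a$.

Put $w(y)=(1-a)y+ay^2$. Define matrices indexed by integers $g,h\ge0$ through
$$\sum_hG_0(g,h)y^h=w(y)^g,\qquad\sum_hG(g,h)y^h=(1-2a+ay)\,w(y)^g.$$
Thus $G_0(g,h)$ is the probability that stage 2 turns $g$ symbols into $h$. The entry $G(g,h)$ is the probability that a marked symbol is copied and that the gap of $g$ symbols after it becomes a gap of $h$.

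Let $r=1-a$ and $\sigma=(1-a)/(1+a)$. The rows of $G_0$ sum to 1, and the rows of $G$ sum to $r$. Since $1-w(y)=(1-y)(1+ay)$, column $h$ of $G_0$ sums to $\sum_{i\le h}(-a)^i\le1$. The column sums of $G$ have generating function
$$\frac{1-2a+ay}{(1-y)(1+ay)}=\frac{\sigma}{1-y}-\frac{2a^2}{(1+a)(1+ay)}.$$
Column $h$ of $G$ therefore sums to $\sigma-(-1)^he_h$, where $e_h=2a^{h+2}/(1+a)$. The odd columns exceed $\sigma$. To get the sharp exponent, we offset this excess against the even columns.

**Lemma A.1.** *There are nonnegative matrices $U,V$, with the same support as $G$ and with $G(g,h)^2=U(g,h)V(g,h)$, such that:*

1. *every column of $V$ sums to $\sigma$;*
2. *for $|\omega|\le\pi$ and $\zeta=e^{-c\omega^2}$, we have $\big|\sum_hU(g,h)e^{i\omega h}\big|\le r\big(\frac{1+\zeta}{2}\big)^{g+1}$.*

*Proof.* Let $U$ and $V$ equal $G$, except at two entries of each even row $g$. Write
$$A=G(g,g)=(1-2a)(1-a)^g,\qquad B=G(g,g+1)\ge a(1-a)^g.$$
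Because $a\le1/3$,
$$\frac{e_g}A=\frac{2a(1-a)}{(1+a)(1-2a)}\Big(\frac a{1-a}\Big)^{g+1}\le2^{-(g+1)}.$$
It follows that $ae_g\le AB<B$. Set
$$V(g,g)=A+e_g,\qquad V(g,g+1)=B-ae_g,$$
and set $U=G^2/V$ at these two entries. Part 1 holds because $e_{g+1}=ae_g$.

Row $g$ of $U$ sums to
$$r-\frac{Ae_g}{A+e_g}+\frac{Bae_g}{B-ae_g}.$$
This is at most $r$ exactly when $ae_g(A+B)\le(1-a)AB$, which follows from $ae_g\le AB$ and $A+B\le1-a$.

Put $\beta=2^{-(g+1)}$. In every row, $U(g,\cdot)\ge(1-\beta)G(g,\cdot)$ entrywise, and the difference has total mass at most $\beta r$. Choose $c$ so that $|w(e^{i\omega})|\le\zeta$ and $|1-2a+ae^{i\omega}|\le r\zeta$. Then
$$\Big|\sum_hU(g,h)e^{i\omega h}\Big|\le r\big(\beta+(1-\beta)\zeta^{g+1}\big)\le r\Big(\frac{1+\zeta}2\Big)^{g+1}.$$
For the last step, toss $g+1$ pairs of coins with head probabilities $1/2$ and $\zeta$. If all first coins or all second coins show heads, then every pair shows a head. □

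### A.2 Comparison with Substitution Noise

**Lemma A.2.** *If $f$ is supported on $\Sigma^\ell$, then*
$$\|Tf\|_2^2\le\frac{C}{\sqrt{m(\ell+1)}}\sum_j\theta^j\|f^{=j}\|_2^2.$$

*Proof.* Describe a character of degree $j$ by its sequence $\chi$ of nontrivial factors and its gap vector $\mathbf g=(g_0,\dots,g_j)$. The gaps count the unmarked positions before, between, and after the $j$ marked ones. The underlying string has length $\operatorname{len}(\mathbf g)=j+\sum_ig_i$.

Fix the edit operations and average an output character over the new uniform symbols. The result is zero unless every marked position is a copy. In that case it is an input character with the same $\chi$. We may therefore fix $j$ and $\chi$, and index Fourier coefficients by gap vectors.

*Stage 2.* Let $F(u)$ be the expected value of $f$ after stage 2 is applied to $u\in\Sigma^*$. Expanding $F$ separately at each length,
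$$\hat F(\mathbf g)=\sum_{\operatorname{len}(\mathbf h)=\ell}G_0(g_0,h_0)\prod_{i=1}^jG(g_i,h_i)\,\hat f(\mathbf h).$$
Let $\mathbf U(\mathbf g,\mathbf h)$ and $\mathbf V(\mathbf g,\mathbf h)$ be this kernel with $G$ replaced by $U$ and by $V$. Fourier inversion in the length and Lemma A.1 give
$$\sum_{\operatorname{len}(\mathbf h)=\ell}\mathbf U(\mathbf g,\mathbf h)\le\frac{r^j}{2\pi}\int_{-\pi}^{\pi}\Big(\frac{1+e^{-c\omega^2}}2\Big)^{\operatorname{len}(\mathbf g)}d\omega\le\frac{Cr^j}{\sqrt{\operatorname{len}(\mathbf g)+1}}.$$
The left side vanishes unless $\operatorname{len}(\mathbf g)\ge\ell/2$. By Cauchy–Schwarz,
$$\hat F(\mathbf g)^2\le\frac{Cr^j}{\sqrt{\ell+1}}\sum_{\mathbf h}\mathbf V(\mathbf g,\mathbf h)\hat f(\mathbf h)^2.$$
The columns of $\mathbf V$ sum to at most $\sigma^j$. Summing over $\mathbf g$ of all lengths,
$$\sum_{\mathbf g}\hat F(\mathbf g)^2\le\frac{C(r\sigma)^j}{\sqrt{\ell+1}}\sum_{\mathbf h}\hat f(\mathbf h)^2.$$

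*Stage 1.* For $\operatorname{len}(\mathbf g')=m$ we have $\widehat{Tf}(\mathbf g')=\sum_{\mathbf g}M(\mathbf g',\mathbf g)\hat F(\mathbf g)$. Here $M(\mathbf g',\mathbf g)$ is the probability that all marked symbols survive and acquire the gaps $\mathbf g$.

The rows of $M$ sum to $(1-d)^j$. Each deletion pattern with $\operatorname{len}(\mathbf g)$ survivors sends exactly one $\mathbf g'$ to $\mathbf g$. Hence column $\mathbf g$ sums to
$$\Pr[\mathrm{Bin}(m,1-d)=\operatorname{len}(\mathbf g)]\le C/\sqrt m.$$
Cauchy–Schwarz now gives
$$\sum_{\mathbf g'}\widehat{Tf}(\mathbf g')^2\le\frac{C(1-d)^j}{\sqrt m}\sum_{\mathbf g}\hat F(\mathbf g)^2.$$
Finally, $(1-d)r\sigma=(1-2d)^2=\theta$. Summing over $j$ and $\chi$ proves the lemma. □

*Proof of Theorem 4.1.* Let $\pi(\ell)=\Pr[|x|=\ell]$ and $\xi=\sqrt{2/\delta}$. Define
$$\Lambda=\Big\{\ell:\ |\ell-m|\le\xi\sqrt m,\ \ \pi(\ell)\ge\frac{\delta}{6\xi\sqrt m}\Big\}.$$
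The length has mean $m$ and variance at most $m$. By Chebyshev's inequality, the first condition excludes probability at most $\delta/2$. It leaves at most $3\xi\sqrt m$ lengths, so the second condition excludes at most another $\delta/2$.

Every $\ell\in\Lambda$ satisfies $\ell+1\ge m/(4\xi^2)$. Let $f_\ell$ be the restriction of $f$ to $\Sigma^\ell$. Lemma A.2, inequality (2), and Jensen's inequality give
$$\|Tf\|_2\le\sum_{\ell\in\Lambda}\frac{C}{\sqrt m}(\mathbb Ef_\ell)^{\frac{1+\rho}2}\le C\sum_{\ell}\pi(\ell)(\mathbb Ef_\ell)^{\frac{1+\rho}2}\le C\,(\mathbb Ef(x))^{\frac{1+\rho}2}.$$
The same bound holds for $f'$, and $\mathbb E[f(x)f'(x')]=\langle Tf,Tf'\rangle$. □

## B Data-Dependent Hashing

*Proof of Theorem 4.2.* Fix $\mathcal H$ and put $\Delta=\ln|\mathcal H|+\ln n$. Apply Theorem 4.1 with $\delta=\alpha/(4s)$. With probability $1-o(1)$, at most $\alpha k/2$ clusters contain a read of atypical length.

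A *bucket* of $h$ is the preimage of a value other than $\bot$. Call it *heavy* if its mass is at least $32\ln n/k$. Call a heavy bucket $A$ *deficient* if it contains the first read of fewer than $k\mu(A)/2$ clusters.

*Deficient buckets have little mass.* For a set $\mathcal D$ of heavy buckets of $h$, with total mass $\mu(\mathcal D)$, put $\phi(\mathcal D)=e^{-k\mu(\mathcal D)/16}$. Then $\phi(\mathcal D)\le n^{-2|\mathcal D|}$. There are at most $k$ heavy buckets, so
$$\sum_{\mathcal D}\phi(\mathcal D)\le(1+n^{-2})^k\le2.$$
By a Chernoff bound, all buckets in $\mathcal D$ are deficient with probability at most $\phi(\mathcal D)^2$.

Call $\mathcal D$ *small* if $\phi(\mathcal D)\ge e^{-\Delta}$. Each $h$ has at most $2e^\Delta$ small sets. Except with probability $2|\mathcal H|e^{-\Delta}=2/n$, the set $\mathcal D_h$ of all deficient buckets is small for every $h$.

*The other buckets hit few clusters.* Let $X(h,\mathcal D)$ count the clusters that have two reads of typical length in a common bucket outside $\mathcal D$. This is a binomial variable. Theorem 4.1 and Hölder's inequality give
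$$\mathbb EX(h,\mathcal D)\le Ck\sum_{A\notin\mathcal D}\mu(A)^{1+\rho}\le Ck\Big(\sum_{A\notin\mathcal D}\mu(A)^2\Big)^\rho.$$
A binomial variable satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$, so $\Pr[X\ge2\mathbb EX+2\Delta]\le e^{-2\Delta}$. Except with probability $2/n$, we thus have $X<2\mathbb EX+2\Delta$ for every $h$ and every small $\mathcal D$.

Let $Y_h$ count the pairs that collide under $h$. A heavy bucket $A\notin\mathcal D_h$ contains at least $k^2\mu(A)^2/16$ such pairs. Hence
$$\sum_{A\notin\mathcal D_h}\mu(A)^2\le\frac{16Y_h}{k^2}+\frac{32\ln n}{k}.$$
Since $\Delta=O(n^{1-\rho})$, every $h\in\mathcal H$ satisfies
$$X(h,\mathcal D_h)\le Ck\Big(\frac{Y_h+n\ln n}{n^2}\Big)^\rho.\tag{3}$$

*Deficient buckets hit few clusters.* For a small $\mathcal D$, the number of clusters with any read in a bucket of $\mathcal D$ is binomial with mean at most $sk\mu(\mathcal D)\le16s\Delta$. The same tail bound and union bound show that, except with probability $2/n$, this number is $O(\Delta)$ for every $h$ and every small $\mathcal D$. After enlarging $C$, the right side of (3) therefore bounds the number of all clusters with typical lengths that $h$ hits.

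Summing over the $R$ rounds and using concavity,
$$\frac\alpha2\le CR\Big(\frac{Y/R+n\ln n}{n^2}\Big)^\rho.$$
This is the stated trade-off. For the work bound, use $R\le(nR+Y)/n$ and $Y+Rn\ln n\le(nR+Y)\ln n$. For the last claim, use $Y\le Rn^2/P$. □

## C One-Round Protocols

### C.1 Two Properties of the Channel

**Lemma C.1.** *There is $\lambda=\lambda(p)>0$ such that, for all $m$ and all $g\ge0$,*
$$\operatorname{Ent}(Tg(z))\le(1-\lambda)\operatorname{Ent}(g(x)).$$

*Proof.* Form $\tilde z$ from $z$ by writing "?" in place of each deleted or replaced symbol. This happens at rate $\beta=2p/3$, and $x$ can be generated from $\tilde z$ alone. Put $G(\tilde z)=\mathbb E[g(x)\mid\tilde z]$. Then $\operatorname{Ent}(G)\le\operatorname{Ent}(g)$ and $Tg=\mathbb E[G\mid z]$. It suffices to prove $\operatorname{Ent}(\mathbb E[G\mid z])\le(1-\lambda)\operatorname{Ent}(G)$ for all $G\ge0$.

First let $m=1$. On any probability space, $\operatorname{Ent}(G)\ge\operatorname{Var}(\sqrt G)$. Indeed, if $\mathbb EG=1$, Jensen's inequality gives $\operatorname{Ent}(G)\ge-2\ln\mathbb E\sqrt G\ge1-(\mathbb E\sqrt G)^2$. Applying this conditionally on $z$,
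$$\operatorname{Ent}(G)-\operatorname{Ent}(\mathbb E[G\mid z])\ge\beta(1-\beta)\,\mathbb E\big(\sqrt{G(z)}-\sqrt{G(?)}\big)^2\ge\beta\operatorname{Var}(\sqrt G).$$
By the log-Sobolev inequality quoted in Appendix A, the right side is at least $\lambda\operatorname{Ent}(G)$.

For general $m$, normalize $\mathbb EG=1$ and tilt the law of $\tilde z$ by $G$. The string $z$ is still obtained by filling each "?" uniformly. Write $\mathrm{KL}$ for divergence from the untilted law. The chain rule, convexity, and the case $m=1$ give
$$\mathrm{KL}(z)=\sum_i\mathrm{KL}(z_i\mid z_{<i})\le\sum_i\mathrm{KL}(z_i\mid\tilde z_{<i})\le(1-\lambda)\sum_i\mathrm{KL}(\tilde z_i\mid\tilde z_{<i})=(1-\lambda)\mathrm{KL}(\tilde z).\qquad\square$$

**Lemma C.2.** *For every center $z$ and every string $y$, we have $\Pr[x=y\mid z]\le e^{-pm/6}$.*

*Proof.* Condition on which positions are deleted and which are followed by an insertion. Each remaining position then has a fixed location in the output. Independently of the others, it shows the required symbol with probability at most $(1-p+p/6)/(1-2p/3)$. Averaging over the conditioning gives the bound $(2p/3+1-5p/6)^m=(1-p/6)^m$. □

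### C.2 Proof of Theorem 4.3

Call a cluster *split* if its reads start on distinct processors. In expectation, at most $ks^2/P$ clusters are not split. Since $4s\le P\le n^{1/3}$, Chernoff bounds show that with probability $1-o(1)$ the following hold for all processors $a\ne b$.

- At least $n/(4P)$ clusters have exactly one read on $a$ and none on $b$.
- At most $2ks^2/P^2$ clusters have reads on both $a$ and $b$.

Fix such an assignment of reads to processors, and fix the shared randomness. Use Theorem 4.1 with $\delta=\alpha/(4s)$.

**Revealed reads.** Fix a receiver $v$ and a split cluster $i$ with a read $x$ on a processor $a\ne v$. Let $M$ be the message from $a$ to $v$. Let $Z$ list all the centers, and let $Z_{-i}$ omit the $i$th. For each message value $u$, define
$$g_u(y)=\Pr[M=u\mid x=y,\ Z_{-i}],\qquad\bar g_u=\Pr[M=u\mid Z_{-i}].$$
Say that $x$ is *revealed* to $v$ if $g_M(x)>e^{pm/12}\bar g_M$. Reads that start on $v$ also count as revealed to $v$.

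**Step 1: unrevealed reads are rarely output.** Condition on $Z$ and on the inputs of all processors other than $a$. Given $Z$, those inputs are independent of $a$'s input. The strings output by $v$ now form a set $S(M)$ of size at most $2sn$. By Lemma C.2, the probability that $x$ is output but not revealed is at most
$$\sum_u\sum_{y\in S(u)}e^{-pm/6}\,e^{pm/12}\,\bar g_u\le2sn\,e^{-pm/12}\le2sn^{-3}.$$
By a union bound, with probability $1-o(1)$ this happens for no receiver and no read of a split cluster.

**Step 2: few reads are revealed.** Let $x'$ be another read of cluster $i$, on a processor $b$. Condition on any value of $Z_{ab}$, the centers of the other clusters that meet both $a$ and $b$.

The function $t\ln t-t+1$ is nonnegative, and it is at least $t\,pm/24$ when $t\ge e^{pm/12}$. With Lemma C.1 this gives, for each $Z_{-i}$,
$$\Pr[x\text{ revealed}\mid Z_{-i}]\le\frac{24}{pm}\sum_u\operatorname{Ent}(g_u)\le\frac{24}{\lambda pm}\sum_u\big(\operatorname{Ent}(g_u)-\operatorname{Ent}(Tg_u)\big).$$
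Averaged over the centers not yet fixed, the last sum is the mutual information $I(x;M\mid Z)$.

Consider cluster $i$ together with the clusters that have one read on $a$ and none on $b$. Their pairs (center, read on $a$) are independent and identically distributed, and $M$ is symmetric in these reads. Each of these reads therefore has the same mutual information with $M$ given $Z$. The reads are independent given $Z$, so these informations sum to at most $H(M)\le L_{av}$. For *every* value of $Z_{ab}$, we conclude that
$$\Pr[x\text{ revealed}\mid Z_{ab}]\le\varepsilon_{av}:=\frac{96\,PL_{av}}{\lambda p\,nm}.$$
Set $\varepsilon_{vv}=1$ to cover the reads that start on $v$.

**Step 3: matching reads are rarely both revealed.** Keep $Z_{ab}$ fixed. Whether $x$ is revealed depends only on $x$, on the centers of clusters that meet $a$ but not $b$, and on the noise in $a$'s other reads. The corresponding statement holds for $x'$ and $b$. These two collections of auxiliary variables are independent of each other and of $(x,x')$.

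Apply Theorem 4.1 to $f(y)=\Pr[x\text{ revealed}\mid x=y,Z_{ab}]$ and its analogue for $x'$, both restricted to typical lengths. This gives
$$\Pr[x,x'\text{ have typical lengths and are both revealed to }v]\le C(\varepsilon_{av}\varepsilon_{bv})^{(1+\rho)/2}.$$
Sum over receivers, pairs of senders, and the split clusters that they share. By concavity, the total is at most
$$\sum_v\frac{Ck}{P^2}\Big(\sum_a\varepsilon_{av}^{(1+\rho)/2}\Big)^2\le CkP\Big(\frac L{nm}+\frac1P\Big)^{1+\rho}.$$

Adding the clusters that are not split or that contain an atypical length, we obtain
$$\alpha\le o(1)+\frac{s^2}P+\frac\alpha4+CP\Big(\frac L{nm}+\frac1P\Big)^{1+\rho}.$$
For large $P_0$, this forces $L\ge c\,nm\,P^{-1/(1+\rho)}$. The theorem follows because $1/(1+\rho)=(1+\theta^\kappa)/2$. □

## D Guarantees of the Block-Sum Hash

**Lemma D.1.** *For every $h$ in the support of $\mathcal F_t$, every bucket has mass at most $N^{-(1-\eta)t}$.*

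*Proof.* Condition on the length of the read and fix a placement that fits. Its profiles are independent. For a surviving vector $g$, the product $\langle g,u\rangle$ is a sum of independent signs whose squared coefficients total $\|g\|^2/D\le1+\eta$. By Hoeffding's inequality, $u$ passes $g$ with probability at most $1/N$. The placement therefore yields a given hash value with probability at most $N^{-t}$. Take a union bound over placements and use (1). □

**Lemma D.2.** *Reads from different clusters are $t$-linked with probability at most $N^{-4t}$. If $m\ge2KtW$, reads from the same cluster are $t$-linked with probability at least $1-N^{-4t}$.*

*Proof.* For different clusters, fix one read and both placements. Since $\theta-5\eta\ge\eta$, Hoeffding's inequality bounds the probability of each agreement by $e^{-\eta^2D/4}\le N^{-8}$. A union bound gives $Q^2N^{-8t}\le N^{-4t}$.

For the same cluster, cut the start of the center into $Kt$ stretches of length $2W$. For each stretch and each read, take the first window that starts at or after the start of the stretch's image. Call the stretch *good* if both windows lie inside the images and their profiles agree. We claim that, given all earlier stretches, a stretch is good with probability at least $1/2$.

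Within a stretch, the number of insertions minus deletions is a mean-zero random walk. By Kolmogorov's inequality, it stays in $[-\eta b,\eta b]$ for both reads except with probability $4D/(\eta^2b)$. In that case both windows fit. Moreover, a copied symbol with index $i<W$ and $i\bmod b\in[2\eta b,b-\eta b)$ lands in block $\lfloor i/b\rfloor$ of the window.

There are $(1-3\eta)W$ such indices, and each is copied to both reads independently with probability $\theta$. So, with probability tending to 1 as $b\to\infty$, at least $(\theta-4\eta)W$ symbols are copied into corresponding blocks.

Condition on edit operations for which these events hold. Then $W\langle u,u'\rangle$ is a sum of $Db^2$ products of signs. A product equals 1 when its two factors are copies of one symbol. The other products have mean zero, each repeats at most twice, and distinct ones are orthogonal. Hence $\langle u,u'\rangle$ has mean at least $\theta-4\eta$ and variance at most $2/D$. Likewise, $\|u\|^2$ and $\|u'\|^2$ have mean 1 and variance at most $2/D$. By Chebyshev's inequality, the profiles agree except with probability $6/(\eta^2D)\le1/4$. This proves the claim for large $b$.

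The number of good stretches thus dominates $\mathrm{Bin}(Kt,1/2)$. It is below $t$ with probability at most $e^{-Kt/8}\le N^{-4t}$. Any $t$ good stretches supply the two placements. □

**Lemma D.3.** *There is an absolute constant $C_1$ such that two $t$-linked reads collide under $h\sim\mathcal F_t$ with probability at least $N^{-(\bar\rho+C_1\eta)t}$.*

*Proof.* Let $u,u'$ agree, and let $g$ be a standard Gaussian vector. Each profile passes $g$ with probability at most $\frac12e^{-\tau^2/(2(1+\eta))}=1/(2N)$.

Put $\tau'=\tau/\sqrt{1-\eta}$ and $\theta'=(\theta-5\eta)/(1+\eta)$. The probability that two standard Gaussians both exceed $\tau'$ increases with their correlation, by Slepian's inequality. Integrating the density with correlation $\theta'$ over $[\tau',\tau'+1]^2$ shows that both profiles pass $g$ with probability at least
$$\exp\Big(-\frac{\tau'^2}{1+\theta'}-O(\tau')\Big)\ge N^{-2/(1+\theta)-O(\eta)}$$
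for large $N$. The vector is discarded with probability at most $e^{-\eta^2D/8}\le N^{-4}$, which is negligible in comparison.

The profiles receive the same letter if both pass one surviving vector and neither passes any other. This has probability at least
$$N\cdot N^{-2/(1+\theta)-O(\eta)}\,(1-1/N)^{N-1}\ge N^{-\bar\rho-O(\eta)}.$$

The $t$ lists are independent. If the prefixes differ, both reads select their linking placements with probability at least $(2Q)^{-2}\ge N^{-2\eta t}$. If the prefixes are equal, it suffices that the first read selects its placement and does not hash to $\bot$, which is at least as likely. □

*Proof of Theorem 4.4.* Put $R_t=\lceil4t\ln N\cdot N^{(\bar\rho+C_1\eta)t}\rceil$. By Lemma D.3, a $t$-linked pair collides in one of $R_t$ independent rounds except with probability $N^{-4t}$.

*Part 1.* Here $t=t_0:=\lceil\log_Nn\rceil$, and the required length $2Kt_0W$ is $O(\log n)$. With probability $1-O(n^{-2})$, the linked pairs are exactly the same-cluster pairs, and all of them collide.

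By Lemma D.1, each round has at most $sn+n^{1+\eta}$ collisions in expectation. Evaluating a hash, or testing a pair by trying all $Q^2$ pairs of placements, takes time $n^{O(\eta)}$. The total is $n^{1+\bar\rho+O(\eta)}$.

*Part 2.* Let $J_t=\lfloor N^{(1-\eta)t}\rfloor$, and take the largest $t$ with $R_tJ_t\le P$. Since $1/(1+\bar\rho)=(1+\theta)/2$, we have $J_t\ge cP^{(1+\theta)/2-O(\eta)}$.

Draw $R_t$ hash functions from shared randomness, and give each one its own $J_t$ processors. Every bucket has mass at most $1/J_t$, so a greedy assignment gives each processor buckets of total mass at most $2/J_t$. Send every read to the processors responsible for its buckets.

The number of reads on a link is a sum of $s$ binomial variables, each with mean at most $2k/(PJ_t)$. This quantity is $\Omega(n^{1/3})$. With probability $1-o(1)$, no link therefore carries more than $4n/(PJ_t)$ reads. Fix the message lengths at this capacity and truncate any overflow. The load is
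$$O(nm/J_t)=O\Big(\frac{nm}P\,P^{(1-\theta)/2+O(\eta)}\Big).$$

Each processor outputs the $t_0$-linked pairs among the reads it receives, up to the limit of $sn$. By Lemma D.2, with probability $1-o(1)$ these are exactly its same-cluster pairs. A given same-cluster pair is missed with probability at most $2N^{-4t}+o(1)$, which is below $1-\alpha$ for large $P$.

Choosing $\eta$ small in terms of $\varepsilon$ completes both parts. □
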